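\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\ra}{\multimap}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\Fix}{\mathsf{Fix}}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Reducts of fuzzy contexts and double negation: A proof by repeated columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $L$ be a complete residuated lattice. Chen, Liu, Shen and Tang proved that the law of double negation holds in $L$ exactly when, for every $L$-context, negation matches its reducts in formal concept analysis with the reducts of the negated context in rough set theory. We derive this theorem directly from the definition of a reduct, without the theory of reducible subsets, by deleting a repeated column from a negated context.
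\end{abstract}

\end{frontmatter}

\section{Introduction}

Formal concept analysis (FCA) \cite{Ganter1999} and rough set theory (RST) \cite{Duntsch2002,Yao2004} each attach a complete lattice to a table whose rows are objects and whose columns are properties. When the entries lie in a complete residuated lattice $L$, the table is called an \emph{$L$-context} $(X,Y,\varphi)$, and the two lattices are its \emph{formal concept $L$-lattice} $\CM\varphi$ and its \emph{property oriented concept $L$-lattice} $\CK\varphi$. The classical identity
\[\CM\varphi=\CK(\neg\varphi)\]
persists as long as $\neg\neg a=a$ for all $a\in L$. The role of this \emph{law of double negation} in comparing the two theories was studied by Georgescu--Popescu \cite{Georgescu2004} and Lai--Zhang \cite{Lai2009}; see Lai--Pang \cite{Lai2026} for a recent functorial treatment.

A \emph{reduct} is a subcontext whose concept lattice is isomorphic to the original one through certain canonical comparison maps. This notion is due to Shen--Tao--Zhang \cite{Shen2016} in FCA and to Chen--Liu--Shen--Tang \cite{Chen2025} in RST. The main theorem of the latter paper \cite[Theorem 5.2]{Chen2025} says that the reducts of $\varphi$ in FCA correspond to those of $\neg\varphi$ in RST, for all $\varphi$, precisely when the law of double negation holds.

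The substantial half of that theorem is the necessity of the law. Its proof in \cite{Chen2025}, the only earlier one we know, removes an object from a context with a single column, whose entries are $0$ and $a$. It then evaluates operators on $L^Y$, and translates between these evaluations and reducts by characterizing reducts through \emph{reducible subsets}. Such a characterization is needed in each theory: it is developed for RST in \cite[Lemmas 4.1--4.3, Propositions 4.7 and 4.8, Theorems 4.4 and 4.9]{Chen2025}, and imported for FCA from \cite[Theorem 4.2.3, Propositions 4.2.4 and 4.2.5]{Shen2016}.

The purpose of this note is to prove the full theorem with none of these results. We keep from \cite{Chen2025} the idea of testing a context with two entries, but we take the single row
\[\begin{pmatrix}a&\neg\neg a\end{pmatrix}\]
and delete its first column. The argument then consists of three observations:
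\begin{itemize}
\item When no object is removed, being a reduct just means that the concept lattice is unchanged as a set.
\item The negated row is $\begin{pmatrix}\neg a&\neg a\end{pmatrix}$. So in RST we have deleted a repeated column, which changes nothing.
\item In FCA the least concept is the meet of the columns. It is $a$ before the deletion and $\neg\neg a$ afterwards.
\end{itemize}
Hence, if the deletion yields a reduct in FCA, then $a=\neg\neg a$. The individual ingredients are familiar; in particular, discarding repeated columns is part of the \emph{clarification} of a context \cite{Ganter1999}. Our contribution is the choice of a context for which they suffice. For the sufficiency of the law we follow the same standard argument as \cite{Chen2025}, and we include it in full.

Sections \ref{Contexts} and \ref{Reducts} give the definitions and verify the facts used above. The theorem is proved in Section \ref{Main}, and Section \ref{Examples} contains two examples.

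\section{$L$-contexts and concept $L$-lattices} \label{Contexts}

We fix a \emph{complete residuated lattice} $L=(L,*)$ \cite{Belohlavek2002}: a complete lattice with bottom $0$ and top $1$, carrying a commutative monoid structure $(*,1)$ that distributes over arbitrary joins. Its implication and negation are determined by
\[p*q\leq r\iff p\leq q\ra r\qquad\text{and}\qquad\neg p=p\ra 0.\]
These give at once
\begin{equation} \label{neg-rules}
\neg\bigvee_{i}p_i=\bigwedge_{i}\neg p_i,\qquad p\ra\neg q=\neg(p*q)=q\ra\neg p,\qquad p\leq\neg\neg p.
\end{equation}
Negating the last inequality, and also substituting $\neg p$ for $p$ in it, we get
\begin{equation} \label{triple}
\neg\neg\neg p=\neg p.
\end{equation}

An \emph{$L$-context} $(X,Y,\varphi)$ consists of two sets and a map $\varphi\colon X\times Y\to L$. Its \emph{columns} are the maps $\varphi(-,y)\in L^X$, and $\neg\varphi$ is defined entrywise. For $\mu\in L^X$ and $\lambda\in L^Y$, put
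\begin{align*}
\varphi^{\uparrow}(\mu)(y)&=\bigwedge_{x\in X}\big(\mu(x)\ra\varphi(x,y)\big),&
\varphi^{\downarrow}(\lambda)(x)&=\bigwedge_{y\in Y}\big(\lambda(y)\ra\varphi(x,y)\big),\\
\varphi^{\exists}(\mu)(y)&=\bigvee_{x\in X}\mu(x)*\varphi(x,y),&
\varphi^{\forall}(\lambda)(x)&=\bigwedge_{y\in Y}\big(\varphi(x,y)\ra\lambda(y)\big).
\end{align*}
By residuation, the first pair is an antitone and the second an isotone Galois connection for the pointwise orders. Thus
\[m_\varphi=\varphi^{\downarrow}\varphi^{\uparrow}\qquad\text{and}\qquad k_\varphi=\varphi^{\forall}\varphi^{\exists}\]
are closure operators on $L^X$; that is, they are monotone, inflationary and idempotent. The two concept $L$-lattices are their sets of fixed points,
\[\CM\varphi=\Fix(m_\varphi)\qquad\text{and}\qquad\CK\varphi=\Fix(k_\varphi).\]
Both inherit from $L^X$ the \emph{$L$-order} $(\mu,\nu)\mapsto\bigwedge_{x}(\mu(x)\ra\nu(x))$. An \emph{isomorphism} of concept $L$-lattices is a bijection preserving the values of the $L$-order.

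\begin{rem} \label{columns}
Two facts can be read off from the formulas.
\begin{enumerate}[label=(\arabic*)]
\item \label{columns:delete} Each of $m_\varphi(\mu)$ and $k_\varphi(\mu)$ is a meet indexed by $y\in Y$, whose $y$-th term depends only on $\mu$ and the column $\varphi(-,y)$. So deleting columns can only increase these operators, and deleting one of two equal columns leaves them unchanged.
\item \label{columns:least} Since $\varphi^{\uparrow}(0)$ is constantly $1$, the least element of $\CM\varphi$ is $m_\varphi(0)=\bigwedge_{y\in Y}\varphi(-,y)$, the meet of the columns.
\end{enumerate}
\end{rem}

\section{Reducts of $L$-contexts in the two theories} \label{Reducts}

Let $X'\subseteq X$ and $Y'\subseteq Y$. Restrictions are indicated by subscripts, as in $\varphi_{X',Y'}$ and $\mu_{X'}$, and $\underline{\mu'}\in L^X$ is the extension of $\mu'\in L^{X'}$ by $0$. The \emph{comparison maps} in FCA,
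\[R_1,R_2\colon\CM\varphi\to\CM\varphi_{X',Y'}\qquad\text{and}\qquad E_1,E_2\colon\CM\varphi_{X',Y'}\to\CM\varphi,\]
are given by
\begin{equation} \label{comparison}
\begin{aligned}
R_1(\mu)&=m_{\varphi_{X',Y'}}(\mu_{X'}),&\qquad E_1(\mu')&=m_\varphi(\underline{\mu'}),\\
R_2(\mu)&=\big(m_{\varphi_{X,Y'}}(\mu)\big)_{X'},&\qquad E_2(\mu')&=m_{\varphi_{X,Y'}}(\underline{\mu'}).
\end{aligned}
\end{equation}
Writing $k$ for $m$ and $\CK$ for $\CM$ gives, respectively, the comparison maps $S_1,S_2$ and $F_1,F_2$ in RST.\footnote{The codomains are as stated. Indeed, $\CM\varphi$ is the image of $\varphi^{\downarrow}$, and $(\varphi_{X,Y'})^{\downarrow}(\lambda')$ both restricts to $(\varphi_{X',Y'})^{\downarrow}(\lambda')$ and equals $\varphi^{\downarrow}(\lambda)$, where $\lambda$ extends $\lambda'$ by $0$. The same holds for $\CK\varphi$ and $\varphi^{\forall}$, with extension by $1$.}

\begin{defn} \label{reduct} (See \cite[Definition 4.1.2]{Shen2016} and \cite[Definitions 3.3 and 4.5]{Chen2025}.)
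The subcontext $(X',Y',\varphi_{X',Y'})$ is a \emph{reduct} of $(X,Y,\varphi)$ in FCA (resp.\ in RST) when one of the four comparison maps in FCA (resp.\ in RST) is an isomorphism.
\end{defn}

The cited papers show that all four maps are then isomorphisms. We do not need this fact: the proofs below work equally whether the definition asks for one of the maps or for all of them.

The following lemma expresses the usual meaning of attribute reduction, namely that the extents are preserved (cf.\ \cite{Zhang2005} and \cite[Proposition 4.8]{Chen2025}).

\begin{lem} \label{same-objects}
If $X'=X$, then each comparison map in FCA is an isomorphism if, and only if, $\CM\varphi_{X,Y'}=\CM\varphi$. The same holds in RST with $\CK$ in place of $\CM$.
\end{lem}

\begin{proof}
Let $c$ and $c'$ be the closure operators of $\varphi$ and $\varphi_{X,Y'}$ in either theory. By Remark \ref{columns}\ref{columns:delete} we have $\mu\leq c(\mu)\leq c'(\mu)$, so $\Fix(c')\subseteq\Fix(c)$. Hence each map in \eqref{comparison} is either this inclusion or $c'\colon\Fix(c)\to\Fix(c')$. If the two sets are equal, both maps are the identity. If there is some $\mu\in\Fix(c)\setminus\Fix(c')$, then the first map misses $\mu$, and the second identifies the distinct elements $\mu$ and $c'(\mu)$.
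\end{proof}

\section{Reducts under negation: FCA vs.\ RST} \label{Main}

Negation commutes with restriction, so the notation $\neg\varphi_{X',Y'}$ below is unambiguous.

\begin{thm} \label{main} (See \cite[Theorem 5.2]{Chen2025}.)
For every complete residuated lattice $L$, these three conditions are equivalent:
\begin{enumerate}[label={\rm(\roman*)}]
\item \label{main:L} $\neg\neg a=a$ for all $a\in L$.
\item \label{main:iff} For all $L$-contexts $(X,Y,\varphi)$ and all $X'\subseteq X$, $Y'\subseteq Y$,
\[\begin{gathered}
(X',Y',\neg\varphi_{X',Y'})\ \text{is a reduct of}\ (X,Y,\neg\varphi)\ \text{in RST}\\
\iff(X',Y',\varphi_{X',Y'})\ \text{is a reduct of}\ (X,Y,\varphi)\ \text{in FCA}.
\end{gathered}\]
\item \label{main:if} The implication ``$\Longrightarrow$'' displayed in \ref{main:iff} holds for all $L$-contexts $(X,Y,\varphi)$ and all $X'\subseteq X$, $Y'\subseteq Y$.
\end{enumerate}
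\end{thm}

\begin{proof}
\ref{main:L}$\implies$\ref{main:iff}: Fix $\mu\in L^X$ and $y\in Y$, and let $s=(\neg\varphi)^{\exists}(\mu)(y)$. By \eqref{neg-rules} and \ref{main:L},
\[\neg s=\bigwedge_{x\in X}\big(\mu(x)\ra\neg\neg\varphi(x,y)\big)=\varphi^{\uparrow}(\mu)(y),\]
and therefore, for every $x\in X$,
\[\neg\varphi(x,y)\ra s=\neg\varphi(x,y)\ra\neg\neg s=\neg s\ra\neg\neg\varphi(x,y)=\varphi^{\uparrow}(\mu)(y)\ra\varphi(x,y).\]
Taking the meet over $y$ gives $k_{\neg\varphi}=m_\varphi$. This applies to every restriction of $\varphi$ as well. So, by \eqref{comparison}, the comparison maps of $\neg\varphi$ in RST and those of $\varphi$ in FCA are the same maps between the same $L$-ordered sets.

\ref{main:iff}$\implies$\ref{main:if}: Immediate.

\ref{main:if}$\implies$\ref{main:L}: Given $a\in L$, take $X'=X=\{\star\}$, $Y=\{y,z\}$, $Y'=\{z\}$ and
\[\varphi(\star,y)=a,\qquad\varphi(\star,z)=\neg\neg a.\]
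The two columns of $\neg\varphi$ are equal by \eqref{triple}, so $\CK(\neg\varphi_{X,Y'})=\CK(\neg\varphi)$ by Remark \ref{columns}\ref{columns:delete}. In view of Lemma \ref{same-objects}, condition \ref{main:if} yields $\CM\varphi_{X,Y'}=\CM\varphi$. Comparing least elements by Remark \ref{columns}\ref{columns:least}, we obtain
\[\neg\neg a=a\wedge\neg\neg a=a.\qedhere\]
\end{proof}

\section{Examples} \label{Examples}

The first example shows the test context at work.

\begin{exmp}
Let $L=\{0<a<1\}$ with $*=\wedge$, so that $\neg a=0$ and $\neg\neg a=1$. The test context is $\varphi=\begin{pmatrix}a&1\end{pmatrix}$, and $\neg\varphi=\begin{pmatrix}0&0\end{pmatrix}$. Identifying $L^{\{\star\}}$ with $L$, we have
\[\CK(\neg\varphi)=\CK(\neg\varphi_{X,Y'})=\{1\},\qquad\CM\varphi=\{a,1\},\qquad\CM\varphi_{X,Y'}=\{1\}.\]
Deleting the first column thus gives a reduct of $\neg\varphi$ in RST, while it destroys a formal concept of $\varphi$.
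\end{exmp}

The second shows that contexts with fewer than two entries cannot detect the law of double negation in general.

\begin{exmp}
Let $L=\{0<a<b<1\}$, with unit $1$ and $p*q=0$ for all $p,q<1$. Then $\neg a=\neg b=b$, so $\neg\neg a\neq a$, and $\neg\neg p=1$ only for $p=1$. Nevertheless, the equivalence in Theorem \ref{main}\ref{main:iff} holds whenever $|X\times Y|\leq 1$.

Indeed, both concept lattices of a context without entries are singletons, so only a context with one entry $p$ and a proper subcontext needs checking. Such a subcontext has no entries, and hence it is a reduct exactly when the original concept lattice is a singleton. The least elements of $\CM\varphi$ and $\CK(\neg\varphi)$ are $m_\varphi(0)=p$ and $k_{\neg\varphi}(0)=\neg\neg p$, and both lattices contain $1$. So each of them is a singleton exactly when $p=1$.
\end{exmp}

\section{Conclusions}

The law of double negation is necessary in Theorem \ref{main} because negation sends $a$ and $\neg\neg a$ to the same value, whereas the least formal concept tells them apart whenever they differ. The only property of reducts in RST used for this is that one of two equal columns may be deleted. Consequently, the implication \ref{main:if}$\implies$\ref{main:L} remains valid if reducts in RST are replaced by any other notion of reduct with that property.

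\end{document}
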